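\documentclass[11pt]{article}

\title{Image spaces, convex sets and operator convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\clco}{{\rm cl\,co\,}}
\newcommand{\idif}{\mathbin{\dot{-}}}
\newcommand{\pend}{\hfill $\square$}

\begin{document}
\maketitle

\begin{abstract}
Every order complete, inf-residuated conlinear space of convex elements is shown to be
isomorphic to a family of convex sets with Minkowski addition, Minkowski difference and
intersection. The sets can be chosen closed in a locally convex space if and only if
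scalarizations determine the order. If the infimum is also required to be the closed
convex hull of the union, an analytic obstruction appears. To each continuous convex
function $f$ on $[-1,1]$ a space $W_f$ is assigned, and it is proven that $W_f$ has such
a representation if and only if $f$ is operator convex. A finite dimensional one exists
if and only if $f$ is, in addition, rational. As a consequence, the elementary calculus
rules for closed convex sets cannot be derived from finitely many of them.
\end{abstract}

\section{Motivation and bibliographical comments}

Hamel and Schrage \cite{HS} observed that the extended reals and the lattices $\Q(Z,C)$
of closed convex upper sets carry the same kind of structure: a complete order, an
addition with a residuation, and a multiplication by non-negative reals. They call it the
``common denominator'' of the scalar and the set-valued theory. It has since become the
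basis of the complete lattice approach to set optimization. In
\cite[remark 2.10]{Survey}, it is described as ``rich enough'' to serve as an image space
in convex analysis. In \cite[section 3]{Hamel26}, the corresponding features of the
extended reals are called ``exactly the ones necessary and sufficient to build a theory
for convex and concave functions''.

This raises a converse question. Is every structure of this kind a space of convex sets?
If not, which rules of the calculus of sets are missing from the axioms?

The representation theorems known to us concern only a part of the operations. The
embeddings of R{\aa}dstr\"om \cite{Radstrom} and H\"ormander \cite{Hormander} lead from
convex sets to linear spaces. In the opposite direction, Ratschek and Schr\"oder
\cite{RS} represent certain semigroups by convex sets, and Keimel and Roth \cite{KR} do
so for locally convex cones. Residuations are not considered there. Wehrung and Semenova
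\cite[theorem 10.1]{WS} embed every lattice into the lattice of convex subsets of a
linear space, so the two lattice operations alone obey no special rules. The situation in
a fixed dimension is different, see \cite{Bergman}.

In this note, we show that the answer depends on one operation, the infimum. First, the
axioms are complete for sums, multiples, differences and suprema. Every image space is a
family of convex sets in which these four operations have their usual meaning (theorem
\ref{ThmAlg}). The sets can be chosen closed precisely if the space admits a scalar
representation (theorem \ref{ThmClosed}).

Secondly, if the infimum is to be the closed convex hull of the union, the question leads
to the theory of matrix functions. For each continuous convex $f \colon [-1,1] \to \R$ we
define an image space $W_f$ which satisfies all the axioms and admits a scalar
representation. Our main result, theorem \ref{ThmMain}, says that $W_f$ obeys the calculus
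of closed convex sets if and only if $f$ is operator convex. Thus, rules for Minkowski
sums, convex hulls and intersections force a convex function to be real analytic. They
accept $\xi^2$ and reject $\xi^4$.

Thirdly, the gap cannot be closed by finitely many elementary rules, that is, rules with a
first order proof from linear algebra, support functions and separation. For each finite
list of them there is an image space with a scalar representation which satisfies the
list and violates another elementary rule (theorem \ref{ThmNoBasis}).

Several ideas come from elsewhere. Adjoining witnesses step by step is a standard method
for representing residuated semigroups, compare \cite{AM}. The ultraproduct argument
follows the pattern of Monk's theorem on relation algebras \cite{Monk}. The members of
$W_f$ are $c$-concave functions for a suitable coupling $c$. The convexity of such
classes was characterized by Figalli, Kim and McCann \cite{FKM}, and the construction in
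section \ref{SecSuff} is close to the cost submersions of \cite{LTV}. For the link
between operator convexity and Schur complements of linear pencils, see \cite{HMV}. We
are not aware of an earlier link between operator convexity and the algebra of convex
sets.

Two questions remain open. We have no intrinsic test for the representability of an
arbitrary image space with all five operations, and we do not exclude a finite
axiomatization by rules which are not elementary.

\section{A basic result on superlinear maps}

By an ordered cone we mean an ordered conlinear space with neutral element $\theta$ in
which each element $a$ is convex and satisfies $0a = \theta$ (see the appendix).

\begin{theorem}
\label{ThmBasic} Let $P$ be an ordered cone such that for each $a \in P$ there is $a' \in
P$ with $a + a' \leq \theta$. Then there are a real linear space $Z$ and a map $\lambda
\colon Z \to P$ with the following properties.
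\\
(a) $\lambda(tz) = t\lambda(z)$ and $\lambda(z) + \lambda(z') \leq \lambda(z+z')$ for $t
\geq 0$ and $z, z' \in Z$.
\\
(b) If $a + b \leq \lambda(z)$, then $z = x+y$ with $\lambda(x) = a$ and $\lambda(y) = b$.
\\
(c) For $z \in Z$ and $a \in P$ there is $x \in Z$ with $\lambda(x) = a$ and
$\lambda(z+x) = \lambda(z) + a$.
\\
(d) If $\vp \colon P \to \R \cup \{-\infty\}$ is monotone, additive and positively
homogeneous with $\vp(\theta) = 0$, then $\vp \circ \lambda$ is the pointwise infimum of
its linear majorants.
\end{theorem}

{\sc Proof.} Start with $Z_0 = \{0\}$ and $\lambda(0) = \theta$. Assume that $\lambda$ is
defined on $Z_n$ and satisfies (a) there. Let $I_n$ be the set of all triples $i = (z_i,
a_i, b_i) \in Z_n \times P \times P$ with $a_i + b_i \leq \lambda(z_i)$. With new vectors
$x_i$, set
\[
Z_{n+1} = Z_n \oplus \bigoplus_{i \in I_n} \R x_i, \qquad y_i = z_i - x_i.
\]
Each $z \in Z_{n+1}$ is a finite sum
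\begin{equation}
\label{EqRep} z = u + \sum (s_i x_i + t_i y_i), \qquad u \in Z_n, \; s_i, t_i \geq 0.
\end{equation}
Exactly one of these representations is reduced, meaning that $s_it_i = 0$ for all $i$.
Using this one, extend $\lambda$ by
\begin{equation}
\label{EqLambda} \lambda(z) = \lambda(u) + \sum (s_i a_i + t_i b_i).
\end{equation}
An arbitrary representation \eqref{EqRep} is reduced by subtracting $m_i = \min\{s_i,
t_i\}$ from $s_i$ and $t_i$ and adding $\sum m_iz_i$ to $u$. Since
\[
\lambda(u) + \sum m_i(a_i + b_i) \leq \lambda\Big(u + \sum m_iz_i\Big)
\]
and $a_i$, $b_i$ are convex elements, \eqref{EqLambda} holds with $\geq$ for every
representation. Adding two reduced representations now gives superadditivity on
$Z_{n+1}$. Homogeneity is clear. Thus, (a) holds on $Z = \bigcup Z_n$.

For $z \in Z_n$, the triple $(z,a,b)$ provides (b), and the triple $(0,a,a')$ provides
(c).

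We turn to (d). Let $z^*$ be a linear majorant of $\vp \circ \lambda$ on $Z_n$. Since
$\vp(a_i) + \vp(b_i) \leq z^*(z_i)$, there are real numbers $\alpha_i \geq \vp(a_i)$,
$\beta_i \geq \vp(b_i)$ with $\alpha_i + \beta_i = z^*(z_i)$. Either one of the two can
be chosen equal to its lower bound if this is finite, and arbitrarily negative otherwise.
Setting $z^*(x_i) = \alpha_i$ extends $z^*$ to a majorant on $Z_{n+1}$. In a reduced
representation, at most one of $\alpha_i$, $\beta_i$ enters $z^*(z)$. Hence (d) holds on
each $Z_n$ by induction. Since every majorant on $Z_n$ extends to one on $Z$, it holds on
$Z$. \pend

\section{An algebraic representation}

\subsection{Image spaces}

\begin{definition}
An image space is an ordered cone $W$ with at least two elements which is a complete
lattice and satisfies $a + \inf M = \inf(a+M)$ for all $a \in W$ and $M \subseteq W$.
\end{definition}

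The difference $a \idif b = \inf\{w \colon a \leq b + w\}$ is then characterized by
\begin{equation}
\label{EqRes} a \idif b \leq w \quad \Longleftrightarrow \quad a \leq b + w,
\end{equation}
compare \cite[theorem 2.1]{HS}. We write $\bot$ and $\top$ for the least and the greatest
element. Both are fixed under multiplication by $t>0$. Moreover, $a + \top = \top$ and $a
\idif \top = \bot$.

Let $C$ be a convex cone with $0 \in C$ in a linear space $Z$. The convex sets $A = A+C$,
ordered by $\supseteq$, form an image space $\mathcal{C}(Z,C)$ with the Minkowski
operations and $0A = C$. Suprema are intersections, and
\[
A \idif B = \{z \in Z \colon z + B \subseteq A\}.
\]
If $Z$ is separated locally convex and $C \neq Z$ is closed, the closed members of
$\mathcal{C}(Z,C)$ form the image space $\Q(Z,C)$ of \cite{HS}. Its sum is $A \oplus B =
{\rm cl\,}(A+B)$, and its infimum is the closed convex hull of the union.

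\begin{definition}
A representation of an image space $W$ is a map $h \colon W \to \mathcal{C}(Z,C)$ such
that $a \leq b$ is equivalent to $h(a) \supseteq h(b)$, and
\begin{align*}
h(a+b) & = h(a) + h(b), & h(ta) & = th(a), \\
h(a \idif b) & = h(a) \idif h(b), & h(\sup M) & = \bigcap_{m \in M} h(m)
\end{align*}
for $a, b \in W$, $t \geq 0$ and non-empty $M \subseteq W$. A closed representation is
defined in the same way with $\Q(Z,C)$ and $\oplus$. It is called full if, in addition,
\[
h(\inf\{a,b\}) = \clco(h(a) \cup h(b)).
\]
\end{definition}

In each case, $h$ is an isomorphism of image spaces onto its range. The infimum in the
range is the smallest member which includes the union.

\subsection{Convex sets}

\begin{theorem}
\label{ThmAlg} Every image space has a representation.
\end{theorem}

{\sc Proof.} Adjoin to $W$ a new least element $\omega$ which absorbs every sum and
satisfies $t\omega = \omega$ for $t>0$ and $0\omega = \theta$. Theorem \ref{ThmBasic}
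applies to $P = W \cup \{\omega\}$. Define
\begin{equation}
\label{EqH} h(a) = \{z \in Z \colon a \leq \lambda(z)\} \quad \text{for } a \in W,
\qquad C = h(\theta).
\end{equation}
By (a), the sets $h(a)$ are convex, $C$ is a cone containing $0$, and $h(ta) = th(a)$. By
(a) and (b), $h(a+b) = h(a) + h(b)$. In particular, $h(a) = h(a) + C$. By (c), $\lambda$
is onto, so $h$ is an order embedding. Non-empty suprema clearly become intersections.

By \eqref{EqRes}, $z \in h(a \idif b)$ is equivalent to $a \leq b + \lambda(z)$; both
statements are false if $\lambda(z) = \omega$. This inequality implies $z + h(b)
\subseteq h(a)$ by (a). Conversely, assume this inclusion and use (c) to choose $x$ with
$\lambda(x) = b$ and $\lambda(z+x) = \lambda(z) + b$. Then $z + x \in h(a)$, that is, $a
\leq b + \lambda(z)$. \pend

\subsection{Closed convex sets}

\begin{definition}
A scalarization of $W$ is a monotone, additive and positively homogeneous map $\vp$ from
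$W$ into the extended reals with inf-addition such that $\vp(\theta) = 0$, $\vp(\bot) =
-\infty$, and $\vp(a) = +\infty$ if and only if $a = \top$. The space $W$ is called
scalarizable if $a \leq b$ holds whenever $\vp(a) \leq \vp(b)$ for all scalarizations
$\vp$.
\end{definition}

\begin{theorem}
\label{ThmClosed} An image space has a closed representation if and only if it is
scalarizable.
\end{theorem}

{\sc Proof.} Let $h$ be a closed representation. If $h(\top)$ were non-empty, it would be
a closed cone and thus include $C$. This would give $\theta = \top$ and $a = a + \top =
\top$ for all $a$. Hence $h(\top) = \emptyset$ and $h(\bot) = h(\top \idif \top) = Z$.
For each continuous linear $z^* \neq 0$ which is non-negative on $C$, the map $a \mapsto
\inf_{z \in h(a)} z^*(z)$ is therefore a scalarization. These maps determine the order by
the separation theorem.

Conversely, let $W$ be scalarizable. Applying scalarizations, we see that $P = W
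\setminus \{\top\}$ is an ordered cone and that $a + \bot \leq \theta$ for $a \in P$. Take
$\lambda$ from theorem \ref{ThmBasic} and define $h$ by \eqref{EqH}. Then $h(\top) =
\emptyset$ and $h(\bot) = Z \neq C$, and $h$ is a representation by the previous proof.
Supply $Z$ with the weak topology generated by all linear functionals. By (d),
\[
h(a) = \bigcap_{\vp} \; \bigcap_{z^* \geq \vp \circ \lambda} \{z \in Z \colon \vp(a)
\leq z^*(z)\}
\]
is closed. In particular, $h(a) + h(b)$ is closed and equals $h(a) \oplus h(b)$. \pend

\begin{example}
\label{ExFunctions} Let $K$ be a convex cone of real-valued functions on a non-empty set
which contains $0$ and every real-valued pointwise infimum of its members. Together with
the constants $\pm\infty$, it is an image space under the pointwise order and
inf-addition. An infimum is pointwise unless the pointwise infimum attains $-\infty$, in
which case it is the constant $-\infty$. The point evaluations are scalarizations, so
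theorem \ref{ThmClosed} applies. For instance, the supermartingales on a finite filtered
probability space become closed convex sets, and the Snell envelope of $a-b$ becomes a
Minkowski difference.
\end{example}

\section{The infimum}

\subsection{Calculus rules}

A term is built from variables and $\theta$ by means of $+$, $\idif$, binary infima and
suprema, and multiplication by non-negative real constants or scalar variables. A rule is
a finite Boolean combination of inequalities between terms and of polynomial inequalities
in the scalar variables. It holds in a space if it is true for all values of the
variables, the scalars being non-negative.

The usual way to prove a rule for $\Q(Z,C)$ is a finite computation with points, support
functions and separating functionals. The following definition makes this precise.

\begin{definition}
Let $\F \supseteq \R$ be a real closed field, $Z$ a linear space over $\F$ and $Z^*$ a
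linear space of linear forms on $Z$. For $S \subseteq Z$, let $\clco S$ be the
intersection of all sets $\{z \colon \alpha \leq z^*(z)\}$, $\alpha \in \F$, $z^* \in
Z^*$, which include $S$. A set model is a family $\mathcal{M}$ of subsets of $Z$ with a
distinguished convex cone $C \in \mathcal{M}$, $0 \in C \neq Z$, such that
\\
(M1) $A = \clco(A+C)$ for $A \in \mathcal{M}$,
\\
(M2) $\sigma_A(z^*) = \inf_{z \in A} z^*(z)$ exists in $\F \cup \{\pm\infty\}$ for $A \in
\mathcal{M}$ and $z^* \in Z^*$,
\\
(M3) if $A, B \in \mathcal{M}$ and $0 < t \in \F$, then $A \oplus B = \clco(A+B)$, $tA$,
$A \idif B$, $A \cap B$ and $\clco(A \cup B)$ belong to $\mathcal{M}$.

Terms are read in $\mathcal{M}$ as in $\Q(Z,C)$, with scalars in $\F$. A rule is called
elementary if it holds in every set model.
\end{definition}

Each $\Q(Z,C)$ is a set model. The requirements are first order statements about scalars,
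points, functionals and sets. By G\"odel's completeness theorem, a rule is therefore
elementary if and only if it has a first order proof from them. In every set model,
$\sigma_{A \oplus B} = \sigma_A + \sigma_B$ and $\sigma_{\clco(A \cup B)} =
\min\{\sigma_A, \sigma_B\}$ for non-empty $A$, $B$.

\begin{example}
With $m = \frac12(a+b)$, the following rule is elementary:
\[
\inf\{a,b\} \leq \theta \quad \Longrightarrow \quad \inf\{a,m\} \leq \theta \;\text{ or
}\; \inf\{b,m\} \leq \theta.
\]
Indeed, let $A$, $B$ be non-empty. Assume that $\sigma_A$ and $\sigma_A + \sigma_B$ are
positive at one functional, and $\sigma_B$ and $\sigma_A + \sigma_B$ at another. By
concavity, $\sigma_A$ and $\sigma_B$ are both positive at some convex combination of the
two. The rule fails in $\R^2 \cup \{\pm\infty\}$ with the componentwise order for $a =
(0,1)$, $b = (1,0)$. So this scalarizable space has no full representation.
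\end{example}

One may hope that a few rules of this type complete the axioms. The next result shows how
much is actually missing.

\subsection{A family of image spaces}

Let $f \colon [-1,1] \to \R$ be continuous and convex. For $\xi \in [-1,1]$ and $x \in
\R^3$ set
\[
g_\xi(x) = x_2 + \xi x_3 - f(\xi)x_1^2.
\]
The functions $c + qx_1 + rg_\xi$ with $c, q \in \R$, $r \geq 0$ and $\xi \in [-1,1]$
are called generators.

\begin{definition}
The set $W_f$ consists of the constants $\pm\infty$ and of all real-valued functions on
$\R^3$ which are pointwise infima of generators.
\end{definition}

Every real-valued concave function of $x_1$ belongs to $W_f$. Since $f$ is convex, the
sum of two generators has the form $e - \kappa x_1^2$ with a generator $e$ and $\kappa
\geq 0$. Hence it is an infimum of generators, and $W_f$ is closed under addition. By
example \ref{ExFunctions}, $W_f$ is a scalarizable image space.

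\begin{theorem}
\label{ThmMain} The following statements are equivalent:
\\
(a) $f$ is operator convex;
\\
(b) $W_f$ has a full representation in a separable Hilbert space which preserves all
infima different from $-\infty$;
\\
(c) $W_f$ has a full representation;
\\
(d) every rule which holds in all spaces $\Q(Z,C)$ holds in $W_f$;
\\
(e) every elementary rule holds in $W_f$.
\end{theorem}

The implications (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(e) are immediate. The
other two are proven in the next two subsections.

\subsection{From operator convexity to sets}
\label{SecSuff}

{\sc Proof of (a)$\Rightarrow$(b).} Take $\alpha$, $\beta$ and $\mu$ from the integral
formula \eqref{EqKraus} in the appendix. Set $\nu = \mu + \delta_{-1} + \delta_1$, $H =
L^2(\nu)$ and $Y = \R^3 \times H$. For $\xi \in [-1,1]$ define
\[
N_\xi(v,w) = \int (1 - \tau\xi)v(\tau)w(\tau) \, d\nu(\tau), \qquad N_\xi(v) =
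N_\xi(v,v) \geq 0.
\]
Let $v_\xi(\tau) = \xi/(1-\tau\xi)$ for $|\tau| < 1$ and $v_\xi(\pm 1) = 0$. Then
$N_\xi(v_\xi) = f(\xi) - \alpha - \beta\xi$ and $N_\xi(v_\xi, v) = \xi \int v \, d\mu$.
Define $\pi \colon Y \to \R^3$ by
\[
\pi(y,v) = \Big(y_1, \;\; y_2 + \alpha y_1^2 - \int v^2 d\nu, \;\; y_3 + \beta y_1^2 +
\int \tau v^2 d\nu + 2y_1 \int v \, d\mu\Big).
\]
Each fibre of $\pi$ contains exactly one point for each $v \in H$. Expanding the square
gives
\begin{equation}
\label{EqSquare} g_\xi(\pi(y,v)) = y_2 + \xi y_3 - N_\xi(v - y_1v_\xi).
\end{equation}
Let $Z = \R^4 \times H$ be the space of affine functions
\begin{equation}
\label{EqAffine} z(y,v) = c + qy_1 + r_2y_2 + r_3y_3 + \int \eta v \, d\nu, \qquad \eta
\in H,
\end{equation}
and let $C$ be the cone of non-negative constants. The dual $Z^*$ is spanned by the
evaluations at points of $Y$. For $u \in W_f$ define
\[
h(u) = \{z \in Z \colon u \circ \pi \leq z\}.
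\]

{\em Step 1.} We claim that for each $z \in Z$ the function
\[
\lambda(z)(x) = \inf\{z(y,v) \colon \pi(y,v) = x\}
\]
is a generator or identically $-\infty$. On a fibre, $z$ is the sum of $\int (r_2 -
r_3\tau)v^2 d\nu$ and an affine function of $v$. If $r_2 < |r_3|$, varying $v$ at one of
the atoms $\pm 1$ gives $\lambda(z) \equiv -\infty$. Otherwise, $(r_2,r_3) = (r, r\xi)$
with $r \geq 0$ and $|\xi| \leq 1$, and
\[
z(y,v) = (c + qx_1 + rg_\xi)(\pi(y,v)) + rN_\xi(v - y_1v_\xi) + \int \eta v \, d\nu.
\]
The space $H' = L^2(r(1-\tau\xi)\nu)$ contains $v_\xi$, and the image of $H$ is dense in
it. If $v \mapsto \int \eta v \, d\nu$ is unbounded with respect to the seminorm induced
by $H'$, then again $\lambda(z) \equiv -\infty$. If it is bounded, it equals
$-2rN_\xi(w, \cdot)$ for some $w \in H'$. Completing the square yields
\begin{equation}
\label{EqNormal} z(y,v) = e(\pi(y,v)) + rN_\xi(v - y_1v_\xi - w),
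\end{equation}
where $e - rg_\xi$ is an affine function of $x_1$. By density, $\lambda(z) = e$. This
proves the claim. Thus $\lambda$ maps into $W_f$, and $h(u) = \{z \colon u \leq
\lambda(z)\}$.

{\em Step 2.} If the pointwise infimum $U$ of a set $S = S + C \subseteq Z$ is finite
everywhere, then
\begin{equation}
\label{EqHull} \clco S = \{z \in Z \colon U \leq z\}.
\end{equation}
The inclusion $\subseteq$ is clear. If $z \notin \clco S$, there are $z^* \in Z^*$ and a
number $\gamma$ with $z^*(z) < \gamma \leq z^*(s)$ for all $s \in S$. Then $z^*(1) \geq
0$. Since $U(0)$ is finite, strict separation persists if we add a small positive
multiple of the evaluation at $0$. So we may assume $z^*(1) = 1$. Then $z^*$ is the
evaluation at a point, and $z < U$ at this point.

{\em Step 3.} Clearly, $h(-\infty) = Z$, $h(+\infty) = \emptyset$, $h(0) = C$, and $h$
preserves multiples. By step 1, it turns suprema into intersections. For a generator $e$,
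the function $e \circ \pi$ is a concave polynomial of degree at most two by
\eqref{EqSquare}. Its tangents belong to $Z$ and majorize it. Hence, for finite-valued
$u$, the pointwise infimum of $h(u)$ is $u \circ \pi$. Since $\pi$ is onto, $h$ is an
order embedding. Applying \eqref{EqHull} to $h(u)$, to sums and to unions shows that
$h(u) = \clco(h(u) + C)$ and that $h$ preserves sums and finite-valued infima. Sums and
binary infima involving $\pm\infty$ are preserved as well.

If $u'$ is finite-valued, then
\[
z + h(u') \subseteq h(u) \;\Leftrightarrow\; u \circ \pi \leq z + u' \circ \pi
\;\Leftrightarrow\; u \leq \lambda(z) + u' \;\Leftrightarrow\; z \in h(u \idif u').
\]
If $u' = +\infty$, or if $u = u' = -\infty$, then $h(u \idif u')$ and $h(u) \idif h(u')$
both equal $Z$. If $u' = -\infty \neq u$, both are empty. \pend

\subsection{From rules to operator convexity}
\label{SecNec}

{\sc Proof of (e)$\Rightarrow$(a).} Fix $\xi_1, \ldots, \xi_m \in (-1,1)$. We shall find
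an operator convex function on $(-1,1)$ which agrees with $f$ at these points. This
suffices, since each instance of the defining matrix inequality involves only the values
of $f$ on three finite spectra.

Set $\Xi = \{-1, 1, \xi_1, \ldots, \xi_m\}$ and $p_s = -(x_1-s)^2 \in W_f$ for $s \in
\{-1,0,1\}$. Define
\[
\kappa(\xi) = \tfrac{1-\xi}{2}f(-1) + \tfrac{1+\xi}{2}f(1) - f(\xi)
\]
and choose $k \geq 1$ with $0 \leq \kappa \leq k$. In $W_f$ we have
\begin{equation}
\label{EqChord} \tfrac{1-\xi}{2}g_{-1} + \tfrac{1+\xi}{2}g_1 = g_\xi + \kappa(\xi)p_0.
\end{equation}
Let $0 < \eps < 1$. Choose real numbers $\gamma, \delta, K > 0$ with
\[
\gamma + 2\sqrt{k\gamma} < \eps, \qquad (1+2k)\delta < \gamma/2, \qquad K = 2k +
(1+2k)/\eps.
\]

Steps 1 to 3 below use finitely many real-valued members of $W_f$ and finitely many
equations between them, where $u \leq u'$ counts as the equation $\inf\{u,u'\} = u$.
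These data depend only on $f$, $\Xi$ and $\eps$. The statement that the equations have no
solution in pairwise distinct elements is a rule which fails in $W_f$. By (e), it is not
elementary. So there is an injective map $h$ from these functions into a set model, over
some field $\F$, which respects all the equations.

The sets $h(u)$ used below are non-empty, because $h(u) \neq h(u+1) = h(u) \oplus h(1)$.
Let $C^+$ be the set of $y \in Z^*$ which are non-negative on $C$, and write $\hat u(y) =
\sigma_{h(u)}(y) \in \F \cup \{-\infty\}$. A functional which is bounded below on some
$h(u)$ belongs to $C^+$. Each $\hat u$ is superlinear on $C^+$. The map $u \mapsto \hat
u$ preserves $0$, sums, multiples and minima, hence also inequalities. If $u$ is an
affine function of $x_1$, then $\hat u + \widehat{-u} = 0$, so $\hat u$ is finite and
additive. Thus $L = \hat x_1$ is an affine function on the convex set $B = \{y \in C^+
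\colon \hat 1(y) = 1\}$.

Let $B_0 \subseteq B$ be the convex set on which $\hat g_{-1}$, $\hat g_1$ and $\hat p_0$
are finite. The functions $\hat p_{\pm 1}$ and, by \eqref{EqChord}, the functions $\hat
g_\xi$ for $\xi \in \Xi$ are finite there, too.

{\em Step 1: two points.} Let $g = g_{-1} + g_1$. Since $g + p_0 \not\leq g - \delta$,
injectivity gives $h(g-\delta) \not\subseteq h(g+p_0)$. By separation, there is $y_0 \in
C^+$ with
\[
\hat g(y_0) - \delta \hat 1(y_0) < \hat g(y_0) + \hat p_0(y_0).
\]
All terms are then finite, and $\hat p_0 \leq 0$ implies $\hat 1(y_0) > 0$. After
scaling, $y_0 \in B_0$ and $\hat p_0(y_0) > -\delta$. Choose $z_{\pm 1} \in h(g_{\pm 1})$
with $y_0(z_{\pm 1}) \leq \hat g_{\pm 1}(y_0) + \delta$. For $\xi \in \Xi$ and $y \in
B_0$ set
\[
z_\xi = \tfrac{1-\xi}{2}z_{-1} + \tfrac{1+\xi}{2}z_1, \qquad D_\xi(y) = y(z_\xi) - \hat
g_\xi(y).
\]
The functions $D_\xi$ are convex, $D_{\pm 1} \geq 0$, and \eqref{EqChord} gives
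\begin{equation}
\label{EqD} D_\xi = \tfrac{1-\xi}{2}D_{-1} + \tfrac{1+\xi}{2}D_1 + \kappa(\xi)\hat p_0.
\end{equation}
In particular, $D_\xi(y_0) \leq \delta$.

{\em Step 2: $2m$ functionals.} Fix $\xi = \xi_i$ and $s = \pm 1$, and let $w = g_\xi +
\eps + Kp_s$. We claim that in $W_f$
\begin{equation}
\label{EqSup} \sup\{g_\xi + kp_0, \, w\} \geq g_\xi + \gamma/2 + 2kp_0.
\end{equation}
The supremum is at most $g_\xi + \eps$, so it is an infimum of generators majorizing both
functions. Comparing slopes in $x_2$ and $x_3$, such a generator has the form $g_\xi + c
+ qx_1$. The two inequalities give $q^2 \leq 4kc$ and $c + qs \geq \eps$. Hence $c +
2\sqrt{kc} \geq \eps$, so $c > \gamma$. Moreover, $c/2 + qx_1 + 2kx_1^2 \geq 0$. This
proves \eqref{EqSup}.

By \eqref{EqChord}, $z_\xi \in h(g_\xi + kp_0)$. If also $z_\xi \in h(w)$, then
\eqref{EqSup} would give $D_\xi(y_0) \geq \gamma/2 - 2k\delta > \delta$, which is false.
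Hence there is $y \in C^+$ with $y(z_\xi) < \hat w(y)$. Since $\hat w$ is superlinear and
$\hat w(y_0)$ is finite, this persists if we add a small positive multiple of $y_0$ to
$y$. As $\hat 1 \geq 0$, we may therefore assume $y \in B$. Now $\hat g_\xi(y)$ and $\hat
p_s(y)$ are finite. By \eqref{EqChord} and $|\xi| < 1$ we obtain $y \in B_0$, and
\[
D_\xi(y) - K\hat p_s(y) < \eps.
\]
From \eqref{EqD} and $p_0 \geq 2p_s - 2$ we get $D_\xi(y) \geq 2k\hat p_s(y) - 2k$. Thus
$-(K-2k)\hat p_s(y) < 1 + 2k$. Writing $y_i^s$ for this $y$, we have
\begin{equation}
\label{EqVertices} D_{\xi_i}(y_i^s) < \eps, \qquad \hat p_s(y_i^s) > -\eps, \qquad
|L(y_i^s) - s| < \sqrt{\eps}.
\end{equation}
The last inequality follows from the second and $p_s \leq \eps \pm 2\sqrt{\eps}(x_1-s)$.

{\em Step 3: the square.} Let $\Pi$ be the minimum of finitely many tangents of $t
\mapsto -t^2$, including those at $\pm 1$, such that $\Pi(t) \leq -t^2 + \eps$ for $|t|
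\leq 2$. Let $n = -(\max\{|x_1| - 1, 0\})^2 \in W_f$. Then
\[
\Pi(x_1) - \eps + n \leq p_0 \leq \Pi(x_1), \qquad n \geq p_{\pm 1}.
\]
Since minima are preserved, $\widehat{\Pi(x_1)} = \Pi(L)$ on $B$. On the convex hull of
the $y_i^s$ we have $|L| \leq 2$ and, by concavity, $\hat n \geq -\eps$. Therefore,
\begin{equation}
\label{EqP0} |\hat p_0 + L^2| \leq 2\eps \quad \text{on this convex hull.}
\end{equation}

{\em Step 4: the limit $\eps \downarrow 0$.} By \eqref{EqD}, \eqref{EqVertices} and
\eqref{EqP0}, the non-negative convex functions $D_{\pm 1}$ are bounded at the points
$y_i^s$, hence on their convex hull, by a real constant independent of $\eps$. Regard $L$
and $D_\xi$ as functions of the real barycentric weights. If $\F \neq \R$, replace each
value by its standard part, the real number infinitely close to it. This gives uniformly
bounded real functions on a fixed simplex with $2m$ vertices $(i,s)$. Along a subnet of
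$\eps \downarrow 0$ they converge pointwise. We keep the notation for the limits. Then
$L$ is affine with $L(i,s) = s$, the $D_\xi$ are convex, $D_{\xi_i}(i,\pm 1) \leq 0$, and
\begin{equation}
\label{EqLimit} D_{\pm 1} \geq 0, \qquad D_\xi = \tfrac{1-\xi}{2}D_{-1} +
\tfrac{1+\xi}{2}D_1 - \kappa(\xi)L^2 \quad \text{for } \xi \in \Xi.
\end{equation}
At the midpoint $o_j$ of $(j,-1)$ and $(j,1)$ we have $L = 0$ and $D_{\xi_j} \leq 0$. So
$D_{\pm 1}$, and hence all $D_\xi$, vanish at every $o_j$.

For $t \in [-1/m, 1/m]^m$, consider the point with weight $\frac12(1/m + st_i)$ at
$(i,s)$, and regard all functions as functions of $t$. Then $L(t) = t_1 + \ldots + t_m$.
A point of the $i$-th coordinate axis is a convex combination of $(i, \pm 1)$ and the
$o_j$. Hence $D_{\xi_i} \leq 0$ on this axis.

{\em Step 5: Hessians.} By \eqref{EqLimit}, there is a constant $c$ with $D_{\pm 1}(t)
\leq ct_i^2$ on the $i$-th axis. Convexity gives $0 \leq D_{\pm 1}(t) \leq cm|t|^2$ near
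$0$. Hence the functions $\ell^2D_\xi(t/\ell)$ converge along a subsequence of $\ell \to
\infty$ to finite convex functions on $\R^m$, see \cite[theorem 10.9]{Rockafellar}. Call
them $D_\xi$ again. They satisfy \eqref{EqLimit}, and now $D_{\xi_i} \leq 0$ on the whole
$i$-th axis. Consequently, $D_{\xi_i}$ does not depend on $t_i$, see
\cite[corollary 8.6.1]{Rockafellar}.

Convolve all $D_\xi$ with the same smooth, compactly supported probability density, and
let $H_\xi$ be half the Hessian of the result at $0$. These matrices are positive
semidefinite, and $(H_{\xi_i})_{ii} = 0$. Let $E$ be the matrix with all entries $1$. By
\eqref{EqLimit}, $H_\xi = f(\xi)E - M(\xi)$ for $\xi \in \Xi$, where
\[
M(\xi) = \tfrac{1-\xi}{2}\big(f(-1)E - H_{-1}\big) + \tfrac{1+\xi}{2}\big(f(1)E -
H_1\big).
\]
Therefore, the convex function
\[
F(\xi) = \sup\{t^TM(\xi)t \colon t \in \R^m, \; L(t) = 1\}
\]
satisfies $F \leq f$ on $\Xi$. In particular, it is finite on $[-1,1]$. Taking the $i$-th
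unit vector $e_i$ for $t$ gives $F(\xi_i) = f(\xi_i)$.

{\em Step 6: $F$ is operator convex.} Write $t = e_1 + v$ with $v \in V = \ker L$. Then
\[
t^TM(\xi)t = M_{11}(\xi) + 2b_\xi(v) - A_0(v) + \xi A_1(v)
\]
with quadratic forms $A_0$, $A_1$ on $V$ and a linear form $b_\xi$ which is affine in
$\xi$. Since $F$ is finite on $[-1,1]$, we have $|A_1| \leq A_0$, and $b_\xi$ vanishes on
$\ker A_0$. So all three forms descend to $V/\ker A_0$. In suitable coordinates on this
space,
\[
A_0(v) = \sum v_j^2, \quad A_1(v) = \sum \tau_jv_j^2, \quad b_\xi(v) = \sum (\alpha_j +
\beta_j\xi)v_j
\]
with $|\tau_j| \leq 1$. For $|\xi| < 1$ we obtain
\begin{equation}
\label{EqF} F(\xi) = M_{11}(\xi) + \sum_j \frac{(\alpha_j + \beta_j\xi)^2}{1 - \tau_j\xi}
= \alpha + \beta\xi + \sum_j (\beta_j + \alpha_j\tau_j)^2 \frac{\xi^2}{1 - \tau_j\xi}
\end{equation}
with some $\alpha, \beta \in \R$. This has the form \eqref{EqKraus}, which completes the
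proof of theorem \ref{ThmMain}. \pend

\section{Applications}

\subsection{Rules without infima}

\begin{theorem}
A rule in which no infimum occurs holds in all spaces $\mathcal{C}(Z,C)$ if and only if
it holds in all image spaces. It holds in all spaces $\Q(Z,C)$ if and only if it holds in
all scalarizable image spaces.
\end{theorem}

{\sc Proof.} The spaces of sets belong to the respective classes. Conversely, theorems
\ref{ThmAlg} and \ref{ThmClosed} turn a counterexample in an abstract space into one
consisting of sets. \pend

\medskip The same argument covers statements with arbitrary non-empty suprema, such as
those which define Legendre--Fenchel conjugates.

\subsection{Finite dimensional representations}

\begin{theorem}
The space $W_f$ has a full representation in a finite dimensional space if and only if
$f$ is operator convex and rational.
\end{theorem}

{\sc Proof.} If $f$ is operator convex and rational, the moments of $\mu$ satisfy a
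linear recurrence. Hence $\int p^2 d\mu = 0$ for some polynomial $p \neq 0$, and $\mu$
has finite support. The space $Z$ of section \ref{SecSuff} is then finite dimensional.

Conversely, let $h$ be a full representation with $\dim Z = d$. By theorem \ref{ThmMain},
$f$ is operator convex. Use $h$ for all $\eps$ in section \ref{SecNec}, with $m > d$.
Before the limit in step 4, the functions $D_\xi$ depend on $t$ through an affine map
into $Z^*$. So they are constant along a common subspace of $\R^m$ of dimension $m-d$.
Along a further subnet these subspaces converge, and the bounded convex functions
converge locally uniformly in the interior of the cube. Thus $H_{-1}$ and $H_1$ vanish on
a common subspace of dimension $m-d$. The form $A_0$ is the restriction of
$\frac12(H_{-1} + H_1)$ to $V$, so the sum in \eqref{EqF} has at most $d$ terms.

Consequently, $f$ agrees on each finite subset of $(-1,1)$ with a quotient of polynomials
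of degree at most $d+1$. Such a quotient is determined by $2d+3$ of its values. Hence $f$
is rational. \pend

\begin{example}
For $f(\xi) = \xi^2$ we have $\mu = \delta_0$, and $W_f$ has a full representation in
$\R^7$. For $f(\xi) = \xi^4$ there is none in any locally convex space, since $f''(0) =
0$ would force $\mu = 0$ in \eqref{EqKraus}. For
\[
f_0(\xi) = \xi\log\frac{2+\xi}{2-\xi} = \int_{-1/2}^{1/2} \frac{\xi^2}{1-\tau\xi} \,
d\tau
\]
there is one in Hilbert space, but none in finite dimension.
\end{example}

\subsection{There is no finite basis}

Let $f_\eps(\xi) = f_0(\xi) - \eps\xi^2$ for $0 < \eps \leq 1$. These functions are
convex, since $f_0''(\xi) = \int_{-1/2}^{1/2} 2(1-\tau\xi)^{-3} d\tau \geq 2$ by Jensen's
inequality. They have the form \eqref{EqKraus} with $\alpha = \beta = 0$ and the signed
measure
\[
\mu_\eps = (\text{Lebesgue measure on } [-\tfrac12, \tfrac12]) - \eps\delta_0.
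\]
By the uniqueness of the measure, none of them is operator convex.

\begin{theorem}
\label{ThmNoBasis} Each elementary rule holds in $W_{f_\eps}$ for all sufficiently small
$\eps > 0$. Consequently, for each finite set of elementary rules there is a scalarizable
image space which satisfies them, violates another elementary rule and has no full
representation.
\end{theorem}

{\sc Proof.} The second statement follows from the first and theorem \ref{ThmMain}.
Assume that a rule fails in $W_{f_{\eps_n}}$ for a sequence $\eps_n \downarrow 0$. We
show that it is not elementary.

Let $W$ be the ultraproduct of these spaces along a free ultrafilter, and let $\F$ be the
corresponding ultrapower of $\R$. The sequence $(\eps_n)$ defines a positive
infinitesimal $\eps \in \F$. By {\L}o\'s's theorem \cite[section 4.1]{CK}, the rule fails
in $W$ with scalars in $\F$. By the same theorem, $W$ consists of $\pm\infty$ and of
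functions $\F^3 \to \F$, with pointwise order, sums, multiples and binary infima. It
contains all generators with parameters in $\F$, and each finite-valued member is the
pointwise infimum of the generators above it. Binary suprema and differences keep their
defining properties. It suffices to show that $W$ is isomorphic to a set model.

Let $R$ be the ring of rational functions in $\F(\tau)$ whose denominator is a finite
product of factors $1 - \tau\xi$ with $\xi \in \F$, $|\xi| \leq 1$. Each of them is
represented by a sequence of real rational functions of bounded degree, so its integral
against $\mu = \mu_\eps$ is defined termwise. Let $H = R \times \F^2$. We read its
elements as functions on $[-\frac12, \frac12] \cup \{-1,1\}$ with arbitrary values at
$\pm 1$. Define $\nu$, $N_\xi$, $v_\xi \in H$, $Y$, $\pi$, $Z$, $C$ and $h$ over $\F$ by
the formulas of section \ref{SecSuff}. Let $Z^*$ be the span of the evaluations.

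The key fact is that $N_\xi \geq 0$ on $H$, although $\mu$ is not positive. Indeed, let
$0 \neq v \in R$. Scale $v$ so that the largest modulus of a coefficient of its numerator
is $1$. On $[-\frac12, \frac12]$, it is then uniformly infinitely close to a non-zero
real rational function without poles there. So $\int_{-1/2}^{1/2} (1-\tau\xi)v^2 d\tau$
exceeds a positive real number, whereas $\eps v(0)^2$ is infinitesimal. The atoms $\pm 1$
contribute non-negative terms. This also shows that $N_0$ is positive definite.

Next, we check step 1 of section \ref{SecSuff} for $z$ as in \eqref{EqAffine}. The case
$r_2 < |r_3|$ is unchanged. Let $(r_2,r_3) = (r,r\xi)$. If $\eta = -2r(1-\tau\xi)w$ for
some $w \in H$, then \eqref{EqNormal} holds, and the minimum of $z$ on the fibre over $x$
is $e(x)$. There are two cases without such a $w$. Either $r = 0$ and $\eta \neq 0$, or
$\xi = \pm 1$ and $\eta$ does not vanish at the atom $\xi$. Varying $v$ in the direction
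$\eta$, or at this atom, shows that $z$ is unbounded below on each fibre.

Steps 2 and 3 apply verbatim over $\F$ to the finitary operations. Note that the tangent
of $e \circ \pi$ at $(\bar y, \bar v)$ is the function \eqref{EqNormal} with $w = \bar v
- \bar y_1v_\xi$, which belongs to $Z$. Hence $h$ is an isomorphism of $W$ onto a family
satisfying (M1) and (M3).

It remains to check (M2) for $h(u)$ with $u$ finite-valued. If $z^*(1) < 0$, the infimum
is $-\infty$. If $z^*(1) > 0$, it is a multiple of a value of $u \circ \pi$. If $z^*(1) =
0$, then $z^*(z) = z(y,v) - z(0,0)$ for some $(y,v) \in Y$. The set $h(u)$ consists of
the functions \eqref{EqNormal} with $e = c + qx_1 + rg_\xi \geq u$ and $w \in H$. For
these,
\[
z^*(z) = qy_1 + r(y_2 + \xi y_3) - 2rN_\xi(v - y_1v_\xi, w).
\]
If $rN_\xi(v - y_1v_\xi) > 0$ for some $e \geq u$, taking multiples of $v - y_1v_\xi$ for
$w$ gives the infimum $-\infty$. Otherwise, the last term always vanishes by the
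Cauchy--Schwarz inequality. The set of values is then $\{qy_1 + r(y_2 + \xi y_3) \colon c
+ qx_1 + rg_\xi \geq u\}$. This is an ultraproduct of sets of real numbers, so it has an
infimum in $\F \cup \{-\infty\}$. \pend

\section{Appendix}

\subsection{Ordered cones}

In the sense used here, an ordered cone is a commutative monoid $(P,+)$ with neutral
element $\theta$, a multiplication by non-negative reals and a partial order such that
\[
t(a+b) = ta + tb, \quad s(ta) = (st)a, \quad (s+t)a = sa + ta, \quad 1a = a, \quad 0a =
\theta,
\]
and $a \leq b$ implies $a + c \leq b + c$ and $ta \leq tb$. The third equation says that
$a$ is a convex element in the terminology of \cite{HS}. The extended reals form an
ordered cone under the inf-addition, for which $(+\infty) + (-\infty) = +\infty$.

\subsection{Operator convex functions}

A real function $f$ on an interval is operator convex if
\[
tf(A) + (1-t)f(B) - f(tA + (1-t)B)
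\]
is positive semidefinite for all $t \in [0,1]$ and all Hermitian matrices $A$, $B$ of the
same, arbitrary size with spectra in the interval. We use the following classical theorem
of Kraus \cite{Kraus} and Bendat and Sherman \cite{BS}, see also
\cite[section V.4]{Bhatia}. A function $f$ on $(-1,1)$ is operator convex if and only if
\begin{equation}
\label{EqKraus} f(\xi) = \alpha + \beta\xi + \int_{[-1,1]} \frac{\xi^2}{1 - \tau\xi} \,
d\mu(\tau)
\end{equation}
with $\alpha, \beta \in \R$ and a finite positive Borel measure $\mu$.

The moments of $\mu$ are Taylor coefficients of $f$ at $0$, so $\mu$ is unique even among
signed measures. If $f$ is continuous on $[-1,1]$, operator convexity on the open and on
the closed interval are equivalent. In this case, monotone convergence shows that
\eqref{EqKraus} also holds for $\xi = \pm 1$ and that $\mu$ has no atoms at $\pm 1$.

\end{document}
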